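# Similarity quantification for linear Gaussian systems: A point-reflection proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller designed on an abstraction is only as reliable as the bound that relates the abstraction to the original model. For linear systems with Gaussian noise and a quantization error that is bounded at every step, van Huijgevoort and Haesaert derived such bounds from controlled-invariant sets, in the form of $(\epsilon,\delta)$-stochastic simulation relations. We give a short, self-contained proof of their theorem with the same constants. The coupling comes from one volume-preserving reflection, so neither a joint density nor the theory of maximal couplings is needed. The original proof takes the representative points to be the centres of their cells and asserts that the initial error lies in the invariant set. Reading "centre" as centre of symmetry, we show that either premise suffices and that they cannot both be dropped. The accompanying matrix-inequality criterion needs neither premise and follows by evaluating three quadratic forms.

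## 1 Introduction

Safety-critical control systems have to meet their specifications in the presence of noise. A common way to certify this is to design the controller on a gridded abstraction and transfer it to the continuous-state model. The transfer is justified by an $(\epsilon,\delta)$-stochastic simulation relation (Haesaert et al. 2017). Here $\epsilon$ bounds the output error, and $\delta$ bounds the probability of leaving the relation in one step.

Both bounds depend on how the disturbances of the two models are coupled. Van Huijgevoort and Haesaert (2020), cited below as [HH], treat the difference of the disturbances as a control input for the error dynamics. Their main theorem turns a controlled-invariant set of these dynamics into a simulation relation. Its proof uses the classical maximal coupling, which consists of a diagonal part and a normalized product of residual densities (den Hollander 2012). Schön et al. (2022) later worked with the diagonal part alone, under a relaxed notion of simulation.

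Explicit couplings of shifted Gaussians have also been developed for Monte Carlo methods. Wilson (2000) couples shifts by sampling a point under the graph of the density. The reflection-maximal coupling (Bou-Rabee et al. 2020; see also Jacob et al. 2020) either accepts the desired shift or reflects the sample in a hyperplane.

In this work, we accept the shift or else change the sign of the sample (Section 3). Both marginals and the success probability can then be read off from a single symmetry. In Section 4, we use this to prove the main theorem of [HH], under either of the two premises on the initial state that appear in its proof. We also prove its matrix-inequality version. No result of the cited papers is used in the proofs.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $\|e\|_D^2=e^TDe$ for $D\succ0$. The density of $\mathcal N(0,I)$ on $\mathbb R^d$ is $\rho$. The distribution function of $\mathcal N(0,1)$ is $\operatorname{cdf}$, and its inverse is $\operatorname{idf}$.

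**Model.** Consider
$$
M:\quad x^+=Ax+Bu+B_ww,\qquad y=Cx,
$$
with state $x\in\mathbb R^n$, initial state $x_0$, input $u\in\mathbb U$ and i.i.d. disturbances $w\sim\mathcal N(0,I)$ in $\mathbb R^d$. No rank or stability condition is imposed.

**Abstraction.** A set $\mathbb X\ni x_0$ is partitioned into finitely many Borel cells $\mathbb A_i$, with representative points $\hat X_i\in\mathbb A_i$. The map $\Pi$ sends $\mathbb A_i$ to $\hat X_i$. The set of quantization errors
$$
\mathscr B:=\textstyle\bigcup_i\{\hat X_i-z\mid z\in\mathbb A_i\}
$$
is assumed bounded. For inputs $\hat u\in\hat{\mathbb U}\subseteq\mathbb U$ and $\hat w\sim\mathcal N(0,I)$, the abstraction is
$$
\hat M:\quad \hat x^+=\Pi(A\hat x+B\hat u+B_w\hat w),\qquad \hat y=C\hat x,\qquad \hat x_0=\Pi(x_0).
$$

As in [HH], the quantization error is taken to lie in $\mathscr B$ at every step. To make this literal, extend $\Pi$ to $\mathbb R^n$ as any Borel map with $\Pi(z)-z\in\mathscr B$, for instance by $\Pi(z)=z$ outside $\mathbb X$, and let $\hat x$ range over $\Pi(\mathbb R^n)$. The sink state mentioned in a footnote of [HH] enters neither their proofs nor ours.

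For $u=\hat u$, the error $e:=x-\hat x$ then satisfies
$$
e^+=Ae+B_w(w-\hat w)-\beta,\qquad \beta\in\mathscr B,\qquad e_0\in-\mathscr B. \tag{1}
$$

## 3 Similarity quantification: Problem and approach

**Problem statement.** A *coupling* of the disturbances is a joint law of $(\hat w,w)$ whose two marginals are $\mathcal N(0,I)$. We use the same notion of simulation as [HH].

**Definition 1 ($(\epsilon,\delta)$-stochastic simulation).** We write $\hat M\preceq_\epsilon^\delta M$ if there exist an interface function $u=\mathscr U_v(\hat u,\hat x,x)$, a Borel stochastic kernel $\mathcal W(\cdot\mid\hat u,\hat x,x)$ whose values are couplings, and a measurable relation $\mathscr R$ such that

1. $(\hat x_0,x_0)\in\mathscr R$;
2. $\|y-\hat y\|\le\epsilon$ for all $(\hat x,x)\in\mathscr R$;
3. for all $(\hat x,x)\in\mathscr R$ and $\hat u\in\hat{\mathbb U}$, the pair $(\hat x^+,x^+)$ lies in $\mathscr R$ with probability at least $1-\delta$ when $(\hat w,w)\sim\mathcal W(\cdot\mid\hat u,\hat x,x)$.

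The coupling compensator of [HH] steers (1) by making $w-\hat w$ equal to a chosen vector with high probability. The probabilistic part of their theorem is therefore the following task.

**Problem 2.** Construct couplings, depending measurably on $\gamma\in\mathbb R^d$, under which $w-\hat w=\gamma$ with probability at least $2\operatorname{cdf}(-\|\gamma\|/2)$.

**A point-reflection approach.** The region under the graph of $\rho$,
$$
\Omega:=\{(w,h)\in\mathbb R^d\times\mathbb R\mid 0<h<\rho(w)\},
$$
has volume one. Draw $(w,h)$ uniformly from $\Omega$ and set
$$
\hat w:=\begin{cases}w-\gamma&\text{if } h<\rho(\gamma-w),\\ -w&\text{otherwise.}\end{cases} \tag{2}
$$
In words, reflect $w$ through the point $\gamma/2$ if this keeps $(w,h)$ under the graph, and then change the sign in either case. Each of the two operations preserves the Gaussian law. When both are performed, they compose to the desired translation.

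## 4 Coupling compensator by point reflection

**Similarity quantification of $\hat M$.** Let $\mathcal W_\gamma$ be the law of the pair $(\hat w,w)$ in (2).

**Lemma 3.** *The map $\gamma\mapsto\mathcal W_\gamma$ is a Borel stochastic kernel, each $\mathcal W_\gamma$ is a coupling, and*
$$
\mathcal W_\gamma(w-\hat w=\gamma)\ge2\operatorname{cdf}(-\|\gamma\|/2).
$$

Appendix A contains the proof. On the event $w-\hat w=\gamma$, equation (1) is a control system with input $\gamma$ and disturbance $\beta$.

**Definition 4 (Controlled invariance).** Let $\Gamma\subset\mathbb R^d$ be bounded. A nonempty set $S\subseteq\mathbb R^n$ is *controlled invariant* if for every $e\in S$ there is a $\gamma\in\Gamma$ with $Ae+B_w\gamma-\mathscr B\subseteq S$.

The following is the main theorem of [HH], with its premise on the initial state made explicit.

**Theorem 5.** *Let $M$ and $\hat M$ be as in Section 2, let $S$ be controlled invariant, and let*
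$$
\epsilon\ge\sup_{e\in S}\|Ce\|,\qquad \delta\ge\sup_{\gamma\in\Gamma}\big(1-2\operatorname{cdf}(-\|\gamma\|/2)\big).
$$
*Suppose that at least one of the following holds:*

*(a) $e_0\in S$;*

*(b) the closed convex hull $H$ of $\mathscr B$ satisfies $H=-H$, as it does when the closure of each cell is symmetric about its representative point.*

*Then $\hat M\preceq_\epsilon^\delta M$.*

The proof rests on the following direct consequence of Lemma 3. Let $r\ge0$ satisfy $2\operatorname{cdf}(-r/2)\ge1-\delta$. Suppose that a Borel set $K$ and a Borel map $g:K\to\mathbb R^d$ satisfy
$$
e_0\in K,\quad\text{and for all } e\in K:\quad \|Ce\|\le\epsilon,\quad \|g(e)\|\le r,\quad Ae+B_wg(e)-\mathscr B\subseteq K. \tag{3}
$$
Extend $g$ by zero outside $K$ and choose
$$
u=\hat u,\qquad \mathscr R=\{(\hat x,x)\mid x-\hat x\in K\},\qquad \mathcal W(\cdot\mid\hat u,\hat x,x)=\mathcal W_{g(x-\hat x)}.
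$$
Conditions 1 and 2 of Definition 1 are part of (3). For $e\in K$, Lemma 3 gives $w-\hat w=g(e)$ with probability at least $1-\delta$, and on this event (1) gives $e^+\in K$. Hence **(3) implies $\hat M\preceq_\epsilon^\delta M$.**

The proof in [HH] uses (a) and tacitly treats $S$ and the choice of $\gamma$ as measurable. Under those assumptions we are already done, with $K=S$ and $r=\sup_{\gamma\in\Gamma}\|\gamma\|$. Appendix B obtains (3) for an arbitrary $S$, under either (a) or (b), by passing to a closed convex hull.

**The initial state.** Neither (a) nor (b) appears in the statement in [HH]. The proof there takes $\hat x_0$ to be the centre of its cell and derives (a) from the inclusion $\mathscr B\subseteq S$. That inclusion can fail even for centred cells: take $A=0$, $B_w=1$, $\mathscr B=(-\frac12,\frac12]$, $\Gamma=\{2\}$ and $S=2-\mathscr B$. Case (b) shows that the conclusion nevertheless holds.

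Conversely, *every* partition that violates (b) admits a counterexample to the statement without (a). If $H\ne-H$, there is a row vector $C$ with $CH=[a,b]$ and $a+b\ne0$. Take $A=0$, $B_w=I_n$ and $\Gamma=\{\gamma\}$ with $C\gamma=(a+b)/2$. Then $S=\gamma-\mathscr B$ is controlled invariant, and $\epsilon=(b-a)/2$ is admissible. However,
$$
\sup_{x_0\in\mathbb X}|Ce_0|=\max(|a|,|b|)>\epsilon .
$$
For some $x_0$, therefore, no relation satisfies both conditions 1 and 2. Thus (b) describes exactly the partitions for which the statement in [HH] holds for all systems and initial states.

**Comparison to available proofs.** The proof in [HH] introduces an auxiliary shifted disturbance and writes a joint density as a Dirac term plus a normalized product of residuals. It relies on maximal-coupling theory for the marginals. The sub-probability couplings of Schön et al. (2022) omit the residual term, but they have to be completed to couplings to meet Definition 1. Rule (2) is already a full coupling. It has no residual densities or normalizing constant, and maximality is never used. The cut along a bisecting hyperplane in Appendix A is retained from [HH].

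The closest construction is the reflection-maximal coupling of Bou-Rabee et al. (2020), of which (2) is a variant. The acceptance test is the same, and the two coincide for $d=1$. On rejection, that coupling uses $w-2\gamma\gamma^Tw/\|\gamma\|^2$, whereas (2) uses $-w$, which does not depend on $\gamma$. Sampling under the graph is classical and is used for shifts by Wilson (2000). Our argument for the marginals is the geometric form of a Metropolis step whose proposal is an involution (Tierney 1998).

Appendix B supplies steps that are missing from the original proof. It uses two standard devices: convex hulls of invariant sets (Blanchini and Miani 2008) and least-norm selection (Aubin and Cellina 1984).

**Computation of deviation bounds.** The second theorem of [HH] gives conditions that can be checked by semidefinite programming. We state it for $\epsilon>0$ and $0\le\delta<1$, where its matrices are defined. It needs neither (a) nor (b).

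**Theorem 6.** *Let $M$ and $\hat M$ be as in Section 2, with $\mathscr B\subseteq\operatorname{conv}\{\beta_1,\dots,\beta_q\}$. Let $\epsilon>0$, $0\le\delta<1$ and $r=|2\operatorname{idf}(\frac{1-\delta}2)|$. Suppose that $P\succ0$, $L\in\mathbb R^{d\times n}$ and $\lambda\in\mathbb R$ satisfy, for $l=1,\dots,q$,*
$$
\begin{bmatrix}P&PC^T\\ CP&I\end{bmatrix}\succeq0,\quad
\begin{bmatrix}r^2P&L^T\\ L&\epsilon^{-2}I\end{bmatrix}\succeq0,\quad
\begin{bmatrix}\lambda P&*&*\\ 0&(1-\lambda)\epsilon^{-2}&*\\ AP+B_wL&-\epsilon^{-2}\beta_l&P\end{bmatrix}\succeq0, \tag{4}
$$
*where the starred blocks are determined by symmetry. Then $\hat M\preceq_\epsilon^\delta M$.*

The derivation in [HH] goes through the S-procedure, Schur complements and congruence transformations. Those tools serve to find (4). To show that (4) implies (3), it is enough to test each matrix on one vector (Appendix C).

## 5 Conclusion and discussion

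For linear Gaussian systems with bounded quantization error, one point reflection yields the coupling compensator and the deviation bounds of [HH]. The invariant-set theorem holds when the initial error lies in the set or when the cells are symmetric about their representative points. No regularity of the set is required.

The argument for the marginals uses only $\rho(-w)=\rho(w)$. Rule (2) is therefore a coupling for any even noise density, and only its success probability has to be recomputed. We have not treated sink states or model order reduction.

## References

Aubin, J.-P. and Cellina, A. (1984), *Differential Inclusions*, Springer.

Blanchini, F. and Miani, S. (2008), *Set-Theoretic Methods in Control*, Birkhäuser.

Bou-Rabee, N., Eberle, A. and Zimmer, R. (2020), 'Coupling and convergence for Hamiltonian Monte Carlo', *Annals of Applied Probability* 30(3), 1209–1250.

den Hollander, F. (2012), *Probability Theory: The Coupling Method*, lecture notes, Leiden University.

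Haesaert, S., Soudjani, S. and Abate, A. (2017), 'Verification of general Markov decision processes by approximate similarity relations and policy refinement', *SIAM Journal on Control and Optimization* 55(4), 2333–2367.

Jacob, P. E., O'Leary, J. and Atchadé, Y. F. (2020), 'Unbiased Markov chain Monte Carlo methods with couplings', *Journal of the Royal Statistical Society B* 82(3), 543–600.

Schön, O., van Huijgevoort, B., Haesaert, S. and Soudjani, S. (2022), 'Correct-by-design control of parametric stochastic systems', arXiv:2210.08269.

Tierney, L. (1998), 'A note on Metropolis–Hastings kernels for general state spaces', *Annals of Applied Probability* 8(1), 1–9.

[HH] van Huijgevoort, B. C. and Haesaert, S. (2020), 'Similarity quantification for linear stochastic systems: A coupling compensator approach', arXiv:2007.09052.

Wilson, D. B. (2000), 'Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP)', arXiv:math/9912225.

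## A Proof of Lemma 3

The isometry $\sigma(w,h):=(\gamma-w,h)$ is its own inverse, so it maps $\Lambda:=\Omega\cap\sigma(\Omega)$ onto itself. The first case of (2) is exactly the event $\Lambda$.

*Marginals.* The $w$-coordinate of a uniform point of $\Omega$ has density $\rho$. The map that equals $\sigma$ on $\Lambda$ and the identity on $\Omega\setminus\Lambda$ preserves volume on $\Omega$, and it sends $(w,h)$ to $(-\hat w,h)$. Hence $-\hat w$, and therefore also $\hat w$, has law $\mathcal N(0,I)$.

*Success probability.* On $\Lambda$ we have $w-\hat w=\gamma$. If $\gamma=0$, then $\Lambda=\Omega$. Otherwise, let
$$
E:=\{(w,h)\in\Omega\mid\|\gamma-w\|<\|w\|\}.
$$
On $E$ we have $h<\rho(w)<\rho(\gamma-w)$, so $E\subseteq\Lambda$. Its image $\sigma(E)$ also lies in $\Lambda$ and is disjoint from $E$. Since $E$ is the event $\gamma^Tw/\|\gamma\|>\|\gamma\|/2$, we get
$$
\operatorname{vol}\Lambda\ge2\operatorname{vol}E=2\operatorname{cdf}(-\|\gamma\|/2).
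$$

*Measurability.* Rule (2) is jointly Borel in $(\gamma,w,h)$, and $\Omega$ does not depend on $\gamma$. By Fubini's theorem, $\mathcal W_\gamma$ is a Borel kernel. ∎

## B Proof of Theorem 5

Put $r:=\sup_{\gamma\in\Gamma}\|\gamma\|$. By continuity, $2\operatorname{cdf}(-r/2)\ge1-\delta$, so it suffices to establish (3).

*The set.* Let $K$ be the closed convex hull of $S$ in case (a), and of $S\cup(-S)$ in case (b). In both cases $\|Ce\|\le\epsilon$ on $K$. The set
$$
G:=\{(e,\gamma)\in\mathbb R^n\times\mathbb R^d\mid\|\gamma\|\le r,\ Ae+B_w\gamma-H\subseteq K\}
$$
is closed and convex. Its projection onto the $e$-coordinate is convex, and it is closed because $\gamma$ ranges over a compact ball. This projection contains $S$ by controlled invariance, since $z-\mathscr B\subseteq S$ implies $z-H\subseteq K$.

In case (b) we have $G=-G$, so the projection also contains $-S$. Convexity then gives $(0,0)\in G$, and hence $e_0\in-H\subseteq K$. Thus, in both cases, $e_0\in K$ and the projection contains $K$.

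*The feedback.* For $e\in K$, the set $G(e):=\{\gamma\mid(e,\gamma)\in G\}$ is nonempty, compact and convex. Let $g(e)$ be its unique shortest vector. Then (3) holds, and it remains to check that $g$ is Borel.

For closed $Q\subseteq\mathbb R^d$, put $m_Q(e):=\min\{\|\gamma\|\mid\gamma\in G(e)\cap Q\}$, with $\min\emptyset=\infty$. Each sublevel set $\{m_Q\le t\}$ is the projection of a closed subset of $G$, and so is closed as above. Therefore $m_Q$ is Borel, and so is
$$
g^{-1}(Q)=\{e\in K\mid m_Q(e)=m_{\mathbb R^d}(e)\}.\qquad∎
$$

## C Proof of Theorem 6

Put $D:=P^{-1}$, $K:=\{e\mid\|e\|_D\le\epsilon\}$ and $g(e):=LDe$. Fix $e\in K$, and write $\gamma=g(e)$ and $z_l=Ae+B_w\gamma-\beta_l$. Evaluate the three quadratic forms in (4) at the stacked vectors
$$
(De,\,-Ce),\qquad(De,\,-\epsilon^2\gamma),\qquad(De,\,\epsilon^2,\,-Dz_l),
$$
respectively. This gives
$$
\|Ce\|^2\le\|e\|_D^2,\qquad \epsilon^2\|\gamma\|^2\le r^2\|e\|_D^2,\qquad \|z_l\|_D^2\le\lambda\|e\|_D^2+(1-\lambda)\epsilon^2 .
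$$
The diagonal block $\lambda P\succeq0$ forces $\lambda\ge0$. Hence $\|Ce\|\le\epsilon$, $\|\gamma\|\le r$ and $z_l\in K$ for every $l$. Since $K$ is convex, $Ae+B_w\gamma-\mathscr B\subseteq K$. Taking $e=0$ shows that $e_0\in-\mathscr B\subseteq K$.

Thus (3) holds. Since $2\operatorname{cdf}(-r/2)=1-\delta$, we conclude that $\hat M\preceq_\epsilon^\delta M$. ∎
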